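\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Structure Theorem for Self-Confirming Games:\\ Unused Actions, Discovery, and Uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actions that are never used cannot be discovered by watching play. A tree that contains everything observed in a steady state may therefore be part of a larger tree. We determine exactly which outcomes of a finite extensive-form game with perfect recall are the unique self-confirming equilibrium outcome of some larger game with the same players. Terminal nodes are observed, each player holds a single belief, and the added branches may contain moves of nature and arbitrary payoffs. Call an outcome covertly stable if no player gains from a deviation that keeps all other players at information sets on the path of play. With three or more players, an outcome can be made unique if and only if it is covertly stable. With two players, it can be made unique if and only if it is covertly stable and regular; regularity is automatic for generic payoffs. For a regular covertly stable outcome, uniqueness holds for an open set of added payoffs, and it suffices that one player is initially aware of the larger game: every steady state that a discovery process can reach has the given outcome. In contrast to known results on adding inferior strategies to a normal form, the index of a regular equilibrium plays no role. Even the mixed equilibrium of a coordination game can be the only steady state.
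\end{abstract}

\section{Introduction}

What does a conception of a strategic situation imply about long-run behavior, if the conception may be incomplete but is never contradicted by the appearance of a novel action? Must behavior look like an equilibrium of the game so conceived? Can at least the implausible equilibria be ruled out?

These questions arise from the theory of discovery of Schipper (2017, 2021). In that theory, players of an extensive-form game with unawareness (Heifetz, Meier, and Schipper, 2013) revise their views of the game when they encounter novel actions. A game is self-confirming when play leads to no further revision. A steady state consists of such a game and a self-confirming equilibrium of it. In Schipper's leading example, a principal discovers a harmful action of her agent and stops delegating. From then on play stays within her original tree, although in that tree her choice is strictly dominated. An action that is no longer used determines the outcome. We ask how far this can go.

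Fix a finite game $G$ with perfect recall. An \emph{extension} of $G$ is a game with the same players from which $G$ is obtained by deleting actions. An extension \emph{singles out} an outcome of $G$ if all of its self-confirming equilibria have this outcome. Throughout, terminal nodes are observed and each player has one belief that justifies all strategies she uses. The added branches may contain moves of nature and large payoffs. An outcome is \emph{covertly stable} if nobody can gain without sending some other player to an information set off the path of play. It is easy to see that this condition is necessary for an outcome to be \emph{possible} in an extension. We show that it is also, up to one exception, sufficient for making the outcome \emph{inevitable}.

\begin{itemize}
\item With three or more players, an outcome can be singled out if and only if it is covertly stable. With two players, it can be singled out if and only if it is covertly stable and regular (Theorem~\ref{structure}). For generic payoffs, all covertly stable outcomes are regular.
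\item A regular covertly stable outcome can be singled out for an open set of added payoffs (Theorem~\ref{robust}). Only one player needs to be aware of the extension at the outset. Whatever is discovered afterwards, every steady state has the given outcome (Theorem~\ref{discovery}).
\item Hence, with three or more players, covert stability is the sharpest solution concept that always admits a self-confirming equilibrium outcome and does not lose a prediction when unused actions are overlooked. With two players, any such concept contains all regular covertly stable outcomes (Corollary~\ref{concept}).
\end{itemize}

Deterring deviations by added threats is simple. The difficulty is uniqueness. Novel actions must upset every other outcome, whatever players believe off the path, and yet must not be used in any equilibrium themselves. When the outcome involves mixing, this meets a topological obstacle, which is known from the work closest to ours. Following Myerson (1996), Hofbauer (2003) conjectured that a regular equilibrium of a normal-form game can be made unique by adding inferior replies if and only if its index is $+1$. Von Schemde and von Stengel (2008) proved this for two players. Govindan, Laraki, and Pahl (2023) proved it for isolated equilibria with any number of players, and they also discuss the role of unused best replies. These results suggest that equilibria of index $-1$ can be discarded no matter which actions have been overlooked. Theorem~\ref{robust} shows that this is not so for trees, even with two players and generic payoffs. Moreover, we obtain uniqueness among all self-confirming equilibria, and with three or more players the outcome need not even be isolated.

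Several ingredients have antecedents. Pahl and Pimienta (2025) study how the index of an equilibrium component depends on the part of the tree that is not reached, and this dependence explains why the obstacle can be avoided. Turning a map on mixed strategies into a finite game by means of added strategies is a method of Govindan and Wilson (2005) and Govindan, Laraki, and Pahl (2023). We use the quadratic score of Brier (1950) for this purpose, and our map is explicit and linear. The restriction to undetectable deviations is familiar from repeated games (Lehrer, 1990). Norde, Potters, Reijnierse, and Vermeulen (1996) make any Nash equilibrium unique by adding \emph{players}, whereas we keep the players fixed. Finally, our conclusion parallels the critiques of refinements by Fudenberg, Kreps, and Levine (1988) and Weinstein and Yildiz (2007). They vary information about payoffs. We vary awareness of actions and leave all payoffs of $G$ unchanged.

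\section{Simple Example}\label{example}

Players 1 and 2 simultaneously choose $a,b\in\{-1,+1\}$ and both receive $ab$. This coordination game has two strict equilibria. It also has a mixed equilibrium, which is Pareto dominated and has index $-1$.

Now suppose that, instead of choosing $a$, player 1 can take one of two novel actions $k\in\{-1,+1\}$. Player 2 chooses $b$ as before, without knowing what player 1 did. If she took a novel action, he then learns this fact, though not $k$, and chooses $c\in\{-1,+1\}$. In that case payoffs are
\[
u_1=k(5b+2c)-1,\qquad u_2=k(c-b).
\]

Consider any self-confirming equilibrium of the larger game. Let $e$ be the mean of $b$, and let $t$ be player 1's expectation of $c$. Her best old action yields $|e|\ge0$. Her novel actions yield $\pm(5e+2t)-1$. These two numbers sum to $-2$, so at most one novel action is used.

Suppose that $k=+1$ is used. Then player 2 answers with $c=+1$. This is observed, so $t=1$. If $e\geq0$, then $k=+1$ is the only best reply of player 1. Player 2 then chooses $b=-1$, contradicting $e\ge0$. If $e<0$, player 1 uses at most $a=-1$ and $k=+1$. Against both, player 2 strictly prefers $b=-1$. But then $k=+1$ yields $-4$ and is not optimal. The case $k=-1$ is symmetric.

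So no novel action is used, and play is an equilibrium of the coordination game. It cannot be a strict one, because $k=b$ would then give player 1 at least $2$, whatever she believes about $c$. Only the mixed equilibrium remains. It is supported by $t=0$, where both novel actions are strictly inferior. The conclusion survives small changes of the added payoffs.

If player 2 is initially unaware of the novel actions, then either strict equilibrium destroys his view of the game, since player 1 will use a novel action. In the mixed equilibrium he may remain unaware forever. Either way, the mixed equilibrium is the only steady-state outcome.

There is no conflict with the index theorems cited above. In the normal form of the larger game, the strategies $(b,c)$ of player 2 are all best replies. Intuitively, the choice of $k$ and $c$ is a second coordination game, played off the path. Its mixed equilibrium deters the novel actions, and the two indices $-1$ multiply to $+1$.

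\section{Games and Their Extensions}

A \emph{game} is a finite extensive-form game with perfect recall and players $I=\{1,\dots,n\}$, $n\ge2$. Nature, if present, moves with known and strictly positive probabilities. Simultaneous moves are represented by information sets. All players observe the terminal node.

\begin{defin}
A game $\bar G$ is an extension of a game $G$ with the same players if $G$ is obtained as follows. At some information sets of players in $\bar G$, delete some but not all actions, together with the nodes that follow them. Then possibly cut off an initial string of nodes at which a single action is left. Information sets of $G$ are the nonempty traces of those of $\bar G$. Payoffs and nature's probabilities are inherited.
\end{defin}

Thus the tree of $G$ is a subtree in the sense of Heifetz, Meier, and Schipper (2013). Actions and terminal nodes that disappear in the deletion are called \emph{novel}. An information set of $G$ may acquire additional nodes in $\bar G$, as does player 2's first information set in Section~\ref{example}.

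\subsection{Strategies}

A profile $\pi$ of behavioral strategies induces a distribution over terminal nodes, its \emph{outcome}. We regard outcomes of $G$ also as outcomes of its extensions. A profile \emph{reaches} a node or information set if it does so with positive probability.

A \emph{sequence} of player $i$ is either $\emptyset$ or a pair $(h,a)$ of one of her information sets and an action there. The \emph{realization plan} $r_i$ of $\pi_i$ assigns weight $1$ to $\emptyset$. To $(h,a)$ it assigns the product of the probabilities of her own actions up to and including $a$. The strategy \emph{precludes} $h$ if her sequence leading to $h$ has weight zero. We use the following standard facts (Kuhn, 1953, von Stengel, 1996). Realization plans form a polytope, and expected payoffs are multilinear in them. Every mixed strategy is equivalent to a behavioral one. Every behavioral strategy is equivalent to the mixed strategy that draws actions independently across information sets.

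\subsection{Self-Confirming Equilibrium}

\begin{defin}
A profile $\pi$ is a self-confirming equilibrium if every player $i$ has a belief $\mu_i$ over profiles of her opponents' behavioral strategies such that
\begin{itemize}
\item[(i)] $\pi_i$ maximizes her expected payoff given $\mu_i$, and
\item[(ii)] $\mu_i$ assigns probability one to profiles that agree with $\pi_{-i}$ at all information sets reached by $\pi$.
\end{itemize}
\end{defin}

This is the version of Fudenberg and Levine (1993) with unitary and possibly correlated beliefs; see also Battigalli (1987). It is the notion that Schipper (2017) carries over to games with unawareness. For now all players are aware of the game they play. Asymmetric awareness is introduced in Section~\ref{processes}. Every Nash equilibrium is self-confirming, so self-confirming equilibria exist.

\begin{defin}
An extension $\bar G$ singles out the outcome $\zeta$ of $G$ if every self-confirming equilibrium of $\bar G$ has outcome $\zeta$.
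\end{defin}

\section{Covert Stability}

Fix an outcome $\zeta$ of $G$ and a profile $\pi^*$ that induces it. Nodes and information sets are \emph{on path} if $\pi^*$ reaches them. An action, or a sequence $(h,a)$, is on path if $h$ is on path and $\pi^*$ gives $a$ positive probability. At on-path information sets, $\pi^*$ is determined by $\zeta$.

A pure strategy $s_i$ is \emph{covert} if $(s_i,\pi^*_{-i})$ reaches no off-path information set of any other player. Whether a strategy is covert, and what it then pays, depends only on $\zeta$.

\begin{defin}
The outcome $\zeta$ is covertly stable if $u_i(s_i,\pi^*_{-i})\le u_i(\zeta)$ for every player $i$ and every covert strategy $s_i$.
\end{defin}

A covert deviation may be seen at the end of the game, but no opponent sees it while she can still act. In simultaneous-move games every strategy is covert, so covert stability is Nash equilibrium. In signaling games it requires that the receiver responds optimally to the messages that are sent, and that no type of the sender gains by switching among these messages. It says nothing about other messages.

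\begin{prop}\label{necessity}
If an outcome of $G$ is a self-confirming equilibrium outcome of some extension, then it is covertly stable.
\end{prop}

All proofs are in the appendix. To define regularity, call a pure strategy \emph{deviant} if it takes an off-path action at some on-path information set that it does not preclude. Let $G^0$ be the game formed by the on-path nodes. Let $Q_i$ be the polytope of player $i$'s realization plans in $G^0$, and let $V_i$ be the linear space parallel to it, with the Euclidean inner product. The plan $q_i^*$ induced by $\pi_i^*$ lies in the relative interior of $Q_i$. Denote by $g_i(q)\in V_i$ the gradient of $i$'s payoff in $G^0$ with respect to $q_i$, taken along $V_i$. It depends only on $q_{-i}$. Write $g=(g_i)_{i\in I}$. All strategies of $G^0$ are covert, so covert stability implies $g(q^*)=0$.

\begin{defin}
A covertly stable outcome $\zeta$ is regular if
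\begin{itemize}
\item[(R1)] $u_i(s_i,\pi^*_{-i})<u_i(\zeta)$ for every $i$ and every $s_i$ that is both covert and deviant, and
\item[(R2)] the derivative of $g$ at $q^*$ is an invertible map on $\prod_i V_i$.
\end{itemize}
\end{defin}

For simultaneous-move games this is the usual notion of a regular equilibrium (Harsanyi, 1973). There is no condition on the sign of the determinant in (R2).

\begin{prop}\label{generic}
Fix the tree, the information sets, and nature's probabilities. For Lebesgue-almost all payoffs, every covertly stable outcome is regular.
\end{prop}

\section{Uniqueness}

With three or more players, any Nash outcome can be singled out without adding an action at any information set of $G$.

\begin{prop}\label{three}
Let $n\ge3$. Every Nash equilibrium outcome of $G$ is singled out by an extension whose only novel actions are opening moves of players 1, 2, and 3.
\end{prop}

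If $G$ is a simultaneous-move game, we may pass to the reduced normal form of this extension. Hence every Nash equilibrium of a normal-form game with at least three players, isolated or not, is the unique equilibrium of a game with additional strategies. The added strategies are unused best replies, so this construction relies on ties. The following characterization shows what remains possible with two players.

\begin{theo}\label{structure}
Let $\zeta$ be an outcome of a game $G$ with $n$ players.
\begin{itemize}
\item[(a)] If $n\ge3$, some extension singles out $\zeta$ if and only if $\zeta$ is covertly stable.
\item[(b)] If $n=2$, some extension singles out $\zeta$ if and only if $\zeta$ is covertly stable and regular.
\end{itemize}
The same conditions characterize when $\zeta$ is the unique Nash equilibrium outcome of some extension.
\end{theo}

For regular outcomes no ties among the added payoffs are needed.

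\begin{theo}\label{robust}
Let $n\ge2$ and let $\zeta$ be covertly stable and regular. There is an extension $\bar G$ such that
\begin{itemize}
\item[(a)] $\bar G$ singles out $\zeta$, and continues to do so after any sufficiently small change of the payoffs at novel terminal nodes, and
\item[(b)] the only novel actions available along the path of $\zeta$ are opening moves of player 1.
\end{itemize}
\end{theo}

The idea is as follows. Instead of playing $G$, player 1 may report a forecast of her opponents' behavior. Reporting is attractive only if this behavior is at some distance from the target, and the report changes the opponents' incentives. One might try to let reports push the opponents back toward the target. But at an equilibrium of index $-1$ this push would somewhere cancel the incentives of $G$ and create a new equilibrium. We therefore give player 2 an additional move after a report, like $c$ in Section~\ref{example}. With its help, reports never cancel the incentives of $G$ at the distance where player 1 is indifferent about reporting. Yet if she reported for sure, the opponents would be driven so close to the target that reporting would not pay.

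\section{Discovery Processes}\label{processes}

Let $\bar G$ be the extension constructed for Theorem~\ref{robust}. For each set $\mathcal A$ of players with $1\in\mathcal A$ we define a game with unawareness $\Gamma_{\mathcal A}$. It has two trees, the tree $\bar T$ of $\bar G$ and the tree $T$ of $G$. In $T$ the information sets are those of $G$. In $\bar T$, players in $\mathcal A$ have the information sets of $\bar G$. A player outside $\mathcal A$ becomes aware of $\bar T$ when she is first offered a novel action or observes a novel terminal node. From then on she has the information sets of $\bar G$. Until then, her information set at a node of $\bar T$ is the copy in $T$ of the trace of her information set in $\bar G$.

In the discovered version of a game (Schipper, 2017, Definition 2), a player's information sets are lifted to the most expressive tree that she encountered during play. The discovered version of $\Gamma_{\mathcal A}$ is therefore $\Gamma_{\mathcal A'}$, where $\mathcal A'$ consists of $\mathcal A$ and the players who became aware. A discovery process moves from each game to its discovered version. Starting at $\Gamma_{\{1\}}$, it stays among the games $\Gamma_{\mathcal A}$, whether or not play is rationalizable.

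\begin{defin}
A strategy profile of $\Gamma_{\mathcal A}$ is a steady state if
\begin{itemize}
\item[(0)] with probability one no player outside $\mathcal A$ becomes aware of $\bar T$,
\item[(i)] each player in $\mathcal A$ maximizes her expected payoff in $\bar G$, and each other player maximizes her expected payoff in $G$, given a belief about opponents' behavioral strategies in that game, and
\item[(ii)] with probability one these beliefs agree with actual behavior at all information sets that occur with positive probability.
\end{itemize}
\end{defin}

Condition (0) says that the game is self-confirming under the profile. Conditions (i) and (ii) say that behavior is a self-confirming equilibrium, where beliefs must match the frequencies that players actually observe.

\begin{theo}\label{discovery}
Let $n\ge2$ and let $\zeta$ be covertly stable and regular. Every steady state of every game that a discovery process can reach from $\Gamma_{\{1\}}$ has outcome $\zeta$. The game $\Gamma_I$ has a steady state. If $\zeta$ is a self-confirming equilibrium outcome of $G$, then $\Gamma_{\{1\}}$ has one as well.
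\end{theo}

The theorem concerns the rest points of discovery and learning. It does not assert that a particular learning rule converges to them.

\section{Equilibrium}

We return to the opening questions. Fix $n$. A \emph{solution concept} $\varphi$ assigns a set of outcomes to every game with $n$ players. Consider two requirements.
\begin{itemize}
\item[(E)] For every game $\bar G$, the set $\varphi(\bar G)$ contains a self-confirming equilibrium outcome.
\item[(U)] If $\bar G$ extends $G$ and $\zeta\in\varphi(\bar G)$ is an outcome of $G$, then $\zeta\in\varphi(G)$.
\end{itemize}
Requirement (U) is an extensive-form analogue of independence of irrelevant strategies (Peleg and Tijs, 1996). If it fails, an observer who conceives of the situation as $G$ may see her prediction refuted forever, although the players obey her theory and she never sees a novel action.

\begin{cor}\label{concept}
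Covert stability satisfies (E) and (U). Any solution concept satisfying (E) and (U) contains all covertly stable outcomes if $n\ge3$, and all regular ones if $n=2$. Suppose that (E) and (U) are imposed, for each extensive form, only when the payoffs of $\bar G$ lie outside a null set. Then for every $n\ge2$, the concept still contains all covertly stable outcomes of $G$ for almost all payoffs of $G$.
\end{cor}

\appendix
\section{Proofs}

Whenever a target outcome $\zeta$ is fixed, we subtract constants from payoffs so that $u_i(\zeta)=0$ for all $i$.

\subsection{Three Lemmas}

A strategy $x_i$ is \emph{supported by} $\pi_i$ if at every information set it uses only actions to which $\pi_i$ gives positive probability.

\begin{lem}\label{basic}
Let $\pi$ be a self-confirming equilibrium with beliefs $(\mu_i)$.
\begin{itemize}
\item[(a)] A profile that agrees with $\pi$ at all information sets reached by $\pi$ has the same outcome, and is a self-confirming equilibrium with the same beliefs.
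\item[(b)] If $x_i$ is supported by $\pi_i$, then $x_i$ is optimal given $\mu_i$, and $u_i(x_i,\pi_{-i})=u_i(\pi)$.
\item[(c)] For $j\ne i$, the $\mu_i$-expectation of $j$'s realization plan is the plan of a strategy that agrees with $\pi_j$ at all information sets reached by $\pi$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By induction along the tree, the outcome depends only on behavior at reached information sets. The same holds for the outcome that player $i$ expects under $\mu_i$.

(b) The strategy $\pi_i$ is equivalent to a mixture with positive weight on every pure strategy that it supports. All of these are therefore optimal, and so is $x_i$. Against any profile that agrees with $\pi_{-i}$ at reached information sets, $x_i$ leads only to nodes reached by $\pi$. Hence its expected payoff under $\mu_i$ equals its payoff against $\pi_{-i}$.

(c) If $\pi$ reaches an information set $h$ of $j$, it reaches all of $j$'s information sets preceding $h$. So with $\mu_i$-probability one, the sequence leading to $h$ and the sequences $(h,a)$ have the same weights as under $\pi_j$. The first of these weights is positive.
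\end{proof}

The next lemma allows payoffs after a novel action to depend on how the other players would have played the original game.

\begin{lem}\label{audit}
Fix a game and a set $I'\subseteq I$. For $j\in I'$ let $H'_j$ be a set of $j$'s information sets that contains her information sets preceding any of its members. Let $\Sigma_j$ consist of $\emptyset$ and all sequences $(h,a)$ with $h\in H_j'$. For each $i\in I$ let $f_i$ be a linear combination of the products $\prod_{j\in I'}r_j(\tau_j)$, $\tau_j\in\Sigma_j$. There is a tree, called an audit, whose player nodes are assigned to the information sets in the $H_j'$, with the following properties.
\begin{itemize}
\item[(a)] Conditional on entering the audit, the expected payoff of $i$ is $f_i$.
\item[(b)] The mover's own history within the audit is her own history at the same information set of the given game.
\item[(c)] If the audit is entered with positive probability in a self-confirming equilibrium, then all opponents' beliefs about $r_j(\tau)$, for $j\in I'$ and $\tau\in\Sigma_j$, are correct with probability one.
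\end{itemize}
Only the payoffs of the audit depend on $(f_i)$.
\end{lem}

\begin{proof}
Nature draws $(\tau_j)_{j\in I'}$ uniformly from the $N=\prod_j|\Sigma_j|$ possibilities. The players in $I'$ then take turns. Let $(h_1,a_1),\dots,(h_k,a_k)=\tau_j$ be the own history that ends in $\tau_j$, with $k=0$ if $\tau_j=\emptyset$. Player $j$ moves at a node of $h_1$. If she chooses $a_1$, she moves at a node of $h_2$, and so on. Her turn ends when she departs from the list or completes it. In either case the next turn begins. If all players complete their lists, player $i$ receives $N$ times the coefficient of $\prod_jr_j(\tau_j)$ in $f_i$. Otherwise she receives zero. This gives (a) and (b).

Every $h\in H_j'$ that $j$ does not preclude is reached in the audit. Behavior at these information sets determines $r_j$ on $\Sigma_j$, which gives (c).
\end{proof}

By (b), attaching an audit preserves perfect recall as long as each audited player enters it with the same own history with which she enters the given game. This will always be the case.

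Now let $\zeta$ be covertly stable, and let $\bar u$ bound the absolute payoffs of $G$. An off-path information set of player $j$ in $G$ is an \emph{alert set} if all sequences in her own history at that set are on path. No alert set of $j$ follows another alert set of $j$. Form $G^+$ by adding an action \emph{stop} at every alert set. It ends the game, pays the mover more than $\bar u$, and pays everybody else less than $-R$. Let $\pi^+$ be a profile that agrees with $\pi^*$ on path and stops at alert sets. It precludes all remaining information sets.

\begin{lem}\label{stop}
There are $R,\gamma>0$, depending only on $G$ and $\zeta$, such that $\pi^+$ is a Nash equilibrium of $G^+$ with outcome $\zeta$ and, if (R1) holds, every deviant strategy pays at most $-\gamma$ against $\pi^+$.
\end{lem}

\begin{proof}
Consider a pure strategy $s_i$ against $\pi^+_{-i}$. On any play, the first off-path information set of an opponent is an alert set, and the game stops there. Until then the opponents take on-path actions. Hence no alert set of $i$ is reached: all actions leading to such a node would be on path, and then so would be the node. We may thus regard $s_i$ as a strategy of $G$.

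If $s_i$ is covert, it pays $u_i(s_i,\pi^*_{-i})\le0$. Under (R1) the inequality is strict for deviant $s_i$. If $s_i$ is not covert, an opponent stops with a probability $p(s_i)>0$, and $s_i$ pays at most $\bar u-p(s_i)R$. There are finitely many pure strategies, so for large $R$ all of the latter payoffs are at most $-1$, and $\gamma$ exists.
\end{proof}

\subsection{Proofs of Propositions \ref{necessity} and \ref{generic}}

\begin{proof}[Proof of Proposition~\ref{necessity}]
Let $\pi$ be a self-confirming equilibrium of $\bar G$ with outcome $\zeta$, and let $s_i$ be covert in $G$. Extend $s_i$ to $\bar G$, taking the retained actions on the initial string. With $\mu_i$-probability one, the opponents follow the initial string and act according to $\pi^*$ at on-path information sets. Against such a profile, $s_i$ leads to no other information sets of theirs. So its expected payoff is $u_i(s_i,\pi^*_{-i})$. By optimality of $\pi_i$, this is at most $u_i(\zeta)$.
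\end{proof}

\begin{proof}[Proof of Proposition~\ref{generic}]
There are finitely many candidates for the tree of $G^0$. Fix one. For $q$ in the relative interior of $\prod_iQ_i$, the map from on-path payoffs to $g(q)\in\prod_iV_i$ is linear. It is also onto. Indeed, take an on-path sequence $(h,a)$ of $i$ and a node of $h$ in $G^0$. Pay $i$ one unit if $a$ is taken at that node, and let all other payoffs be zero. Then $g_i(q)$ is a positive multiple of the projection on $V_i$ of the unit vector for $(h,a)$, and $g_{-i}(q)=0$. These projections span $V_i$.

The transversality theorem states that if $0$ is a regular value of a smooth map of a variable and a parameter, then for almost every parameter it is a regular value of the map of the variable alone (Guillemin and Pollack, 1974). So for almost all on-path payoffs, every interior zero of $g$ satisfies (R2). These zeros are isolated and hence countable.

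Fix such on-path payoffs, a zero, and a covert deviant strategy. The strategy leads to an off-path terminal node with positive probability. Thus it ties with $u_i(\zeta)$ only on a hyperplane of off-path payoffs. The set of payoffs for which regularity fails is semialgebraic, hence measurable, and by Fubini's theorem it is null.
\end{proof}

\subsection{Proof of Proposition \ref{three}}

Let $r^*$ be the realization plans of a Nash equilibrium of $G$ with outcome $\zeta$. In this proof $e_j=r_j-r_j^*$, and $\|\cdot\|$ is the $\ell^1$-norm. We have $u_i(r_i,r^*_{-i})\le 0=u_i(r^*)$. By multilinearity there is therefore $L>0$ such that for all $i$ and all plans $r$,
\begin{equation}\label{lip}
u_i(r)\le L\sum_{k\ne i}\|e_k\|,\qquad u_i(r)-u_i(r_i^*,r_{-i})\le L\|e_i\|\sum_{k\ne i}\|e_k\|.
\end{equation}
Let $\Delta$ be an upper bound on $\sum_k\|e_k\|$. Put $M=L+1$ and choose $K>L\max\{\Delta,2n\}$. For $i\in\{1,2,3\}$, let $i^+$ and $i^-$ be the cyclic successor and predecessor of $i$ in $\{1,2,3\}$.

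\medskip\noindent\textbf{The extension.} Players 1, 2, and 3 move first, and nobody observes another player's opening move. Each such player $i$ either \emph{proceeds} or places a \emph{bet} $b^i=(b^i_j)_{j\ne i}$. Here $b^i_j$ is a vector of signs $\pm1$ indexed by the sequences of $j$. Let $S$ be the set of players who bet. If $S=\emptyset$, then $G$ is played. Otherwise the players outside $S$ are audited at all their information sets, with expected payoffs
\begin{align*}
f_i&=M\sum_{j\notin S}\ip{b^i_j}{e_j}+\mathbf 1[i^-\in S]-2\cdot\mathbf 1[i^+\in S] &&\text{for } i\in S,\\
f_j&=-K\sum_{i\in S}\ip{b^i_j}{e_j} &&\text{for } j\notin S.
\end{align*}

\medskip\noindent\textbf{Equilibrium conditions.} Consider a self-confirming equilibrium. Let $\beta_j$ be the probability that $j$ bets, with $\beta_j=0$ for $j>3$, and let $r_j$ be her plan after proceeding. Put
\[
\delta_j=(1-\beta_j)\|e_j\|,\quad \delta=\sum_j\delta_j,\quad \beta_{-j}=\sum_{k\ne j}\beta_k,\quad P_j=\prod_{k\ne j}(1-\beta_k).
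\]
For $i\le3$ put $c_i=\beta_{i^-}-2\beta_{i^+}$. Let $\hat e^{\,i}_k$ be the $\mu_i$-expectation of $e_k$, and let $\hat\delta_i=\sum_{k\ne i}(1-\beta_k)\|\hat e^{\,i}_k\|$. Beliefs about opening moves are correct. So $i$ expects a bet to pay $M\sum_{k\ne i}(1-\beta_k)\ip{b^i_k}{\hat e^{\,i}_k}+c_i$, and her best bet to pay $M\hat\delta_i+c_i$.

If $\beta_i>0$ and $\beta_j<1$ with $j\ne i$, then beliefs about $r_j$ are correct by Lemma~\ref{audit}(c). Every bet used by $i$ then satisfies $\ip{b^i_j}{e_j}=\|e_j\|$. By Lemma~\ref{basic}(b), the equilibrium payoff of any player $j$ with $\beta_j<1$ is therefore
\begin{equation}\label{proceed}
P_j\,u_j(r)-K\beta_{-j}\|e_j\|.
\end{equation}

Let $i\le3$ and $\beta_i<1$. By Lemma~\ref{basic}(a) and (c), $P_iu_i(r)$ is unchanged if we replace the opponents' plans by their $\mu_i$-expectations. By \eqref{lip} and $P_i\le1-\beta_k$ for $k\neq i$, her equilibrium payoff is at most $L\hat\delta_i$. Comparison with her best bet gives
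\begin{equation}\label{nobet}
\beta_i<1\quad\Longrightarrow\quad\hat\delta_i+c_i\le0\qquad(i=1,2,3).
\end{equation}

\medskip\noindent\textbf{Nobody bets.} If exactly one player $k$ bets with positive probability, then $c_{k^+}=\beta_k>0$, contradicting \eqref{nobet}.

Suppose that at least two players do. Then every player $j$ with $\beta_j<1$ is audited with positive probability. All strategies are thus evaluated correctly, and $\hat\delta_i=\delta-\delta_i$.

Assume first that $\delta>0$, and choose $j$ with $\delta_j\ge\delta/n$. Then $\beta_j<1$ and $e_j\ne0$. Proceeding with $r_j^*$ would pay her $P_ju_j(r_j^*,r_{-j})$. By \eqref{lip} and \eqref{proceed}, $K\beta_{-j}\|e_j\|\le L\|e_j\|\delta$. Hence $\beta_{-j}\le L\delta/K<1$. Choose $i\le3$ such that neither $i$ nor $i^+$ equals $j$. Then $\beta_i<1$ and
\[
\hat\delta_i+c_i\ge\delta/n-2L\delta/K>0,
\]
contradicting \eqref{nobet}.

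So $\delta=0$. Every bet of $i$ now pays $c_i$, while proceeding with $r_i^*$ pays $0$. Hence $\beta_i>0$ implies $c_i\ge0$. If all three players bet with positive probability, this contradicts $\sum_ic_i=-\sum_i\beta_i<0$. If exactly two do, they are $i$ and $i^+$ for some $i$, and $c_i=-2\beta_{i^+}<0$ is again a contradiction.

\medskip\noindent\textbf{The outcome.} Thus nobody bets, and \eqref{nobet} gives $\hat\delta_1=\hat\delta_2=0$. By Lemma~\ref{basic}(c), each $r_k^*$ is the plan of a strategy that agrees with $k$'s equilibrium strategy at all reached information sets. By Lemma~\ref{basic}(a), the outcome is $\zeta$. \qed

\subsection{Proof of Theorem \ref{robust}}

Write $\xi=q_1-q_1^*$ and $e=q_{-1}-q^*_{-1}$. These vectors range over $X=Q_1-q_1^*$ and $Y=\prod_{j\ne1}(Q_j-q_j^*)$. Identify $\prod_{j\ne1}V_j$ with $\mathbb R^m$ by an orthonormal basis, and write $|\cdot|$ for the Euclidean norm. Choose $\rho>0$ such that $X$ and $Y$ contain the balls of radius $\rho$ around $0$ in their respective spaces. Put $v=(g_j)_{j\ne1}$. This map is a polynomial that is affine in $\xi$. So there are linear maps $A,B,C$ with
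\begin{equation}\label{taylor}
g_1(e)=Ae+O(|e|^2),\qquad v(\xi,e)=B\xi+Ce+O\big(|e|(|\xi|+|e|)\big).
\end{equation}
By (R2), $J=\left(\begin{smallmatrix}0&A\\B&C\end{smallmatrix}\right)$ is invertible. In particular, $B$ is injective.

We first find a direction in which the opponents can be pushed without ever cancelling their incentives in $G^0$. Note that $\xi$ is not assumed to be small.

\begin{lem}\label{local}
There are an invertible linear map $D$ on $\mathbb R^m$ and $\theta>0$ with the following property. If $0<|e|\le\theta$, if $\xi$ maximizes $\ip{g_1(e)}{\cdot}$ on $X$, and if $|f-De|\le\theta|e|$, then $v(\xi,e)+\lambda f\ne0$ for all $\lambda\ge0$.
\end{lem}

\begin{proof}
Define linear maps $P$ and $D$ by $J^\top(Pe,De)=(Ae,e)$. That is,
\[
B^\top De=Ae,\qquad A^\top Pe+C^\top De=e.
\]
If $Ae=0$, the inner product of the second equation with $e$ gives $\ip{Ce}{De}=|e|^2$. If $De=0$, the first equation gives $Ae=0$, and hence $e=0$. So $D$ is invertible.

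Suppose that the property fails for each $\theta=1/k$, with witnesses $e_k,\xi_k,f_k,\lambda_k$. Put $\ell_k=|\xi_k|+|e_k|$. Along a subsequence,
\[
e_k/|e_k|\to e',\qquad \xi_k/\ell_k\to\xi',\qquad |e_k|/\ell_k\to\alpha,
\]
where $|e'|=1$ and $|\xi'|+\alpha=1$. Moreover $f_k/|e_k|\to De'\ne0$. By \eqref{taylor}, $v(\xi_k,e_k)/\ell_k$ converges to $v'=B\xi'+\alpha Ce'$. Since $v(\xi_k,e_k)=-\lambda_kf_k$, the limit $v'$ is a nonpositive multiple of $De'$. On the other hand,
\[
\ip{v'}{De'}=\ip{\xi'}{Ae'}+\alpha\ip{Ce'}{De'}.
\]

If $Ae'=0$, the right-hand side equals $\alpha\geq 0$. Hence $v'=0$ and $\alpha=0$.

If $Ae'\ne0$, then $g_1(e_k)\ne0$ for large $k$. The maximizer then satisfies $|\xi_k|\ge\rho$, so $\alpha=0$. Dividing $\ip{g_1(e_k)}{\xi_k}\ge0$ by $|e_k|\ell_k$ and taking limits gives $\ip{Ae'}{\xi'}\ge0$. Again $v'=0$.

In both cases $B\xi'=0$ and $|\xi'|=1$, which is impossible.
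\end{proof}

Let $\Omega=[-1,1]^m$, and let $\kappa$ be the operator norm of $D^{-1}$. Choose $K\ge1$ with $\rho K\ge1+\kappa(1+\sqrt m)$. For $w=(e,t)\in\mathbb R^m\times\Omega$ define
\[
F(w)=\big(Kt,\;D^{-1}t-Ke\big).
\]
Then $\ip{F(w)}{w}=\ip{D^{-1}t}{t}\le\kappa\sqrt m\,|t|$. The maximum of $\ip{F(w)}{\cdot}$ on $Y\times\Omega$ is at least $\rho K|t|+K|e|-\kappa|t|$. Therefore
\begin{equation}\label{global}
\max_{w'\in Y\times\Omega}\ip{F(w)}{w'-w}\ge|w|.
\end{equation}

\medskip\noindent\textbf{Measuring behavior in $G^+$.} Take $R$ and $\gamma$ from Lemma~\ref{stop}. Let stop pay $\bar u+1$ to the mover and $-R-1$ to the others, and put $U=\bar u+R+2$. For a strategy of player $j$ in $G^+$ with plan $r_j$, define two quantities.
\begin{itemize}
\item $d_j$ is the sum of $r_j(h,a)$ over all on-path $h$ and off-path $a$.
\item $e_j$ is the orthogonal projection on $V_j$ of $r_j^0-q_j^*$, where $r_j^0$ is the restriction of $r_j$ to the sequences of $G^0$.
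\end{itemize}
Both are affine in $r_j$. A pure strategy has $d_j\ge1$ if it is deviant, and $d_j=0$ otherwise. If $d_j=0$, then $r_j^0=q_j^*+e_j\in Q_j$. We may therefore keep the notation $\xi=e_1$ and $e=(e_j)_{j\ne1}$. Put $d=\sum_{j\ne1}d_j$.

Let $r_j^+$ be the plan of $\pi_j^+$. Every strategy that stops at all alert sets satisfies
\begin{equation}\label{close}
r_j=r_j^++O(|e_j|+d_j).
\end{equation}
If $d_j=0$, this holds because $r_j$ is then a linear function of $r_j^0$. In general, deviant pure strategies have total weight at most $d_j$ in the equivalent mixed strategy. Replacing them by $\pi_j^+$ changes $r_j$ and $e_j$ by $O(d_j)$.

Let $u_1^0(q_1^*,r^0_{-1})$ be the contribution of on-path terminal nodes to player 1's expected payoff from $\pi_1^+$. Define
\[
\psi=Ud-u_1^0(q_1^*,r_{-1}^0)-\gamma/4.
\]
When player 1 uses $\pi_1^+$, play leaves the path with probability at most $d$. Hence for all strategies of the opponents,
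\begin{equation}\label{psi}
u_1(\pi_1^+,r_{-1})\ge-\psi-\gamma/4.
\end{equation}
Also, $\psi<0$ if $d=0$ and $e$ is small. The function $\psi$ is needed only because beliefs may be correlated.

\medskip\noindent\textbf{The extension.} Let $\mathcal W$ be the product of the range of $e$ with $\Omega$. It is a polytope containing $Y\times\Omega$. Put $\Lambda=1+\operatorname{diam}(\mathcal W)\max_{\mathcal W}|F|$. Let $\varepsilon>0$ be small. Choose a finite set $\hat{\mathcal W}\subseteq\mathcal W$ that has a point within distance $\varepsilon^2$ of every point of $\mathcal W$.

At the root of $\bar G$, player 1 either \emph{proceeds} or makes a \emph{report} $(\hat w,b)\in\hat{\mathcal W}\times\{0,1\}$. The others do not observe her choice. If she proceeds, $G^+$ is played. After a report, all other players are audited at their on-path information sets. Then player 2 makes a \emph{last move}, choosing a vertex of $\Omega$. At this move he knows only his own history and that some report was made.

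Let $t$ be the expected vertex, conditional on a report. It is linear in player 2's realization plan in $\bar G$, and it depends neither on the report nor on the other players' strategies. He can combine any strategy of $G^+$ with any $t\in\Omega$. Write $w=(e,t)$. The coordinates of $w$ controlled by player $j$ are $w_2=(e_2,t)$ and $w_j=e_j$ for $j>2$. Let $F_j$ denote the corresponding coordinates of $F$. Using Lemma~\ref{audit} and adding terms that are linear in the vertex, we let the expected payoffs after the report $(\hat w,b)$ be
\begin{align}
f_1&=\varepsilon^{-4}\big(2\ip{\hat w}{w}-|\hat w|^2+d+b\psi-\varepsilon^2\big),\label{f1}\\
f_j&=\ip{F_j(\hat w)}{w_j}-\Lambda d_j\qquad(j\ne1).\label{fj}
\end{align}
This is an extension of $G$, and it satisfies part (b) of the theorem.

Now change the payoffs at novel terminal nodes arbitrarily by at most $\varepsilon^2$. Lemma~\ref{stop} and \eqref{psi} remain valid, and \eqref{f1} and \eqref{fj} hold up to an error of $\varepsilon^2$. Below, constants in $O(\cdot)$ do not depend on $\varepsilon$, the perturbation, or the equilibrium. By the choice of $\Lambda$, for small $\varepsilon$ we have:
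\begin{itemize}
\item[($*$)] After any report, a deviant pure strategy of $j\ne1$ pays at least $1/2$ less than any strategy with $d_j=0$.
\end{itemize}

\medskip\noindent\textbf{Equilibrium conditions.} Let $\pi$ be a self-confirming equilibrium, and let $\beta$ be the probability of a report. If $\beta>0$, player 1's beliefs about $e$, $d$, and $\psi$ are correct by Lemma~\ref{audit}(c). So are her beliefs about $t$, since the relevant last moves are reached. If $\beta=0$, we use Lemma~\ref{basic}(a) and (c) to change $\pi_{-1}$ at unreached information sets so that $w$ and $d$ equal their $\mu_1$-expectations. In both cases let $\bar\psi$ be the $\mu_1$-expectation of $\psi$.

At a reached alert set the mover stops, because this pays more than $\bar u$ and every continuation pays at most $\bar u$. By Lemma~\ref{basic}(a) we may assume that players also stop at unreached alert sets. This does not affect $w$ or $d$.

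Note that $2\ip{\hat w}{w}-|\hat w|^2=|w|^2-|\hat w-w|^2$. Put $\Phi=|w|^2+d+\max\{0,\bar\psi\}$. Player 1 expects her best report to pay $\varepsilon^{-4}(\Phi-\varepsilon^2)+O(1)$, while proceeding pays between $-U$ and $U$. For small $\varepsilon$ it follows that
\begin{equation}\label{band}
\beta<1\ \Longrightarrow\ \Phi\le2\varepsilon^2,\qquad\qquad\beta>0\ \Longrightarrow\ \Phi\ge\varepsilon^2/4.
\end{equation}
If $\beta>0$, every report that she uses satisfies $|\hat w-w|=O(\varepsilon^2)$. Let $\bar w=(\bar e,\bar t)$ be the mean of $\hat w$ conditional on a report, and let $\bar w=w$ if $\beta=0$. Then $\bar w=w+O(\varepsilon^2)$. Since $F$ is linear, the payoff of $j\ne1$ conditional on a report is given by \eqref{fj} with $\bar w$ in place of $\hat w$, up to $\varepsilon^2$. This is true both in fact and under her belief.

\medskip\noindent\textbf{Step 1: $\beta<1$.} Suppose that $\beta=1$. By ($*$), $d=0$. For any $w'\in Y\times\Omega$, each player $j\ne1$ can achieve $w_j'$ with $d_j=0$. Summing their optimality conditions gives $\ip{F(\bar w)}{w'-w}\le O(\varepsilon^2)$. The same bound holds with $F(w)$ in place of $F(\bar w)$. By \eqref{global}, $|w|=O(\varepsilon^2)$. Then $\bar\psi=\psi<0$ and $\Phi=O(\varepsilon^4)$, contradicting \eqref{band}.

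So $\beta<1$, and \eqref{band} gives $|w|\le2\varepsilon$, $d\le2\varepsilon^2$, and $\bar\psi\le2\varepsilon^2$. By \eqref{close}, $r_j=r_j^++O(\varepsilon)$ for $j\ne1$. In particular, these players give positive probability to all on-path actions.

\medskip\noindent\textbf{Step 2: $d_1=0$.} By \eqref{psi}, player 1 expects at least $-\gamma/2$ from proceeding with $\pi_1^+$. Her equilibrium payoff is therefore at least $-\gamma/2$. By Lemma~\ref{stop}, proceeding with a deviant strategy pays at most $-\gamma+O(\varepsilon)$ against $\pi_{-1}$. By Lemma~\ref{basic}(b), no such strategy is supported by $\pi_1$. Hence her strategy in $G^+$ satisfies $d_1=0$, $\xi\in X$, and $r_1=r_1^++O(|\xi|)$.

\medskip\noindent\textbf{Step 3: first-order conditions.} If $\beta>0$, player 2 can change $t$ alone to any point of $\Omega$. This set contains the ball of radius $1/2$ around $t$. Hence
\begin{equation}\label{foct}
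\beta>0\quad\Longrightarrow\quad D^{-1}\bar t-K\bar e=O(\varepsilon^2).
\end{equation}
In all cases, then, his choice of $t$ affects his payoff by only $O(\beta\varepsilon^2)$.

Let $j\ne1$. Every plan in $Q_j$ is induced by a strategy with $d_j=0$ that is supported by $\pi_j$. By Lemma~\ref{basic}(b), all these strategies pay the same. Conditional on proceeding, their payoff is affine on $Q_j$ with gradient $g_j(\xi,e)+O(d)$, because play stays in $G^0$ unless an opponent draws a deviant strategy. Conditional on a report, and up to $O(\varepsilon^2)$, their payoff is affine with gradient equal to the $V_j$-component of $K\bar t$. An affine function that varies by $O(\beta\varepsilon^2)$ on $Q_j$ has a gradient of that order. Thus
\begin{equation}\label{foc}
(1-\beta)\big(v(\xi,e)+O(d)\big)+\beta\big(K\bar t+O(\varepsilon^2)\big)=0.
\end{equation}
Here $\bar t=O(\varepsilon)$, and $v(\xi,e)=B\xi+O(\varepsilon)$ by \eqref{taylor}. Since $B$ is injective,
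\begin{equation}\label{xi}
(1-\beta)|\xi|=O(\varepsilon).
\end{equation}

\medskip\noindent\textbf{Step 4: $d=0$.} Otherwise some $\pi_j$ with $j\ne1$ supports a deviant pure strategy. It also supports a strategy with plan $r_j^+$ in $G^+$. By Lemma~\ref{stop}, ($*$), and \eqref{xi}, the payoff of the former minus that of the latter is at most
\[
(1-\beta)\big(-\gamma+O(|\xi|+\varepsilon)\big)-\beta/2\;\le\;-\min\{\gamma,1/2\}+O(\varepsilon)\;<\;0.
\]
This contradicts Lemma~\ref{basic}(b).

\medskip\noindent\textbf{Step 5: $\xi$ maximizes $\ip{g_1(e)}{\cdot}$ on $X$.} If $\beta>0$, player 1 has correct beliefs at all on-path information sets. Since $d=0$, she evaluates every strategy of $G^0$ correctly, and the claim follows from optimality and $\beta<1$. If $\beta=0$, then $\xi=O(\varepsilon)$ by \eqref{xi}, so she too gives positive probability to all on-path actions. By Lemma~\ref{basic}(b), all plans in $Q_1$ then pay the same.

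\medskip\noindent\textbf{Step 6: the outcome is $\zeta$.} Suppose that $\beta>0$. Then $\bar\psi=\psi<0$, and \eqref{band} gives $|w|\ge\varepsilon/2$. By \eqref{foct}, both $t$ and $\bar t$ equal $KDe+O(\varepsilon^2)$. Hence $c\varepsilon\le|e|\le2\varepsilon$ for a constant $c>0$. Since $d=0$, equation \eqref{foc} becomes
\[
v(\xi,e)+\lambda f=0,\qquad\text{where }\lambda=\frac{K^2\beta}{1-\beta}\text{ and }f=De+O(\varepsilon^2).
\]
For small $\varepsilon$ we have $0<|e|\le\theta$ and $|f-De|\le\theta|e|$. Together with Step 5, this contradicts Lemma~\ref{local}.

So $\beta=0$, and \eqref{foc} reads $v(\xi,e)=0$. Lemma~\ref{local} with $\lambda=0$ and $f=De$ gives $e=0$. Then $B\xi=0$, so $\xi=0$. Since $d_1=d=0$, the outcome is $\zeta$. \qed

\subsection{Proof of Theorem \ref{structure}}

Nash equilibria exist and are self-confirming. So an outcome that is singled out is also the unique Nash outcome of the extension. It suffices to show that the stated conditions imply the former property and are implied by the latter.

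For sufficiency in (a), apply Proposition~\ref{three} to the Nash equilibrium $\pi^+$ of $G^+$ from Lemma~\ref{stop}. The resulting game is also an extension of $G$. Sufficiency in (b) follows from Theorem~\ref{robust}. Covert stability is necessary by Proposition~\ref{necessity}.

It remains to show that $\zeta$ is regular if $n=2$ and $\zeta$ is the only Nash outcome of $\bar G$. Norde (1999) proved that every finite two-player normal-form game has an equilibrium in which each player gives positive probability to all of her pure best replies. Let $(\sigma_1,\sigma_2)$ be such an equilibrium of the normal form of $\bar G$. Its outcome is $\zeta$, so the equivalent behavioral strategies agree with $\pi^*$ on path.

No strategy in either support is deviant, since it would lead off the path with positive probability. A covert deviant strategy that pays $u_i(\zeta)$ would be a best reply, and would thus be in the support. This proves (R1).

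Any pair of strategies from the supports generates a play of $G^0$. Conversely, every pure strategy of $G^0$, extended to $\bar G$, is a best reply because $g(q^*)=0$. It is thus in the support. Hence every plan in $Q_i$ is induced by a mixture over the support of $\sigma_i$.

With two players, $g_1=Ae$ and $g_2=B\xi$ exactly. If (R2) fails, then $A$ or $B$ has a nontrivial kernel. By symmetry suppose that $Ae=0$, with $e\ne0$ and $q_2^*+e\in Q_2$. Let $\sigma_2'$ be a mixture over the support of $\sigma_2$ that induces $q_2^*+e$. Against $(1-\alpha)\sigma_2+\alpha\sigma_2'$, all strategies in the support of $\sigma_1$ still pay the same. For small $\alpha>0$, all other strategies of player 1 remain strictly worse. This mixture is also a best reply to $\sigma_1$. We obtain a Nash equilibrium that reaches all nodes of $G^0$ and has plans $(q_1^*,q_2^*+\alpha e)\neq q^*$. Its outcome differs from $\zeta$, a contradiction. \qed

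\subsection{Proofs of Theorem \ref{discovery} and Corollary \ref{concept}}

\begin{proof}[Proof of Theorem~\ref{discovery}]
Steady states of $\Gamma_I$ correspond to self-confirming equilibria of $\bar G$. They exist, and they have outcome $\zeta$ by Theorem~\ref{robust}.

Let $\mathcal A\ne I$, and let $\pi$ be the actual behavior in $\bar G$ in a steady state of $\Gamma_{\mathcal A}$. By condition (0) no novel action is used, so $\beta=0$. No alert set is reached either: an aware mover would stop there, and an unaware mover would become aware. Player 1 satisfies the conditions of self-confirming equilibrium in $\bar G$. For every $j\ne1$, all strategies supported by $\pi_j$ pay $u_j(\pi)$ against $\pi_{-j}$. This follows from the proof of Lemma~\ref{basic}(b), applied in the game of which $j$ is aware. The property depends only on behavior at reached information sets, so it survives changes of $\pi$ elsewhere.

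When $\beta=0$, the proof of Theorem~\ref{robust} uses only two facts about the players $j\ne1$: this indifference, and that they stop at reached alert sets. That proof therefore applies, and the outcome is $\zeta$.

Finally, suppose that $\zeta$ is a self-confirming equilibrium outcome of $G$. Give player 1 her strategy and belief from a Nash equilibrium of $\bar G$. Give the others their strategies and beliefs from the self-confirming equilibrium of $G$, completed arbitrarily at information sets where they are aware of $\bar T$. Both equilibria agree with $\pi^*$ on path. By Theorem~\ref{robust}(b) nobody becomes aware, so this is a steady state of $\Gamma_{\{1\}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{concept}]
Nash outcomes are covertly stable, which gives (E). A covert strategy of $G$ extends to a covert strategy of $\bar G$ with the same payoff, which gives (U). If $\varphi$ satisfies both requirements and $\bar G$ singles out $\zeta$, then $\zeta\in\varphi(\bar G)$ by (E), and $\zeta\in\varphi(G)$ by (U). The second claim thus follows from Theorem~\ref{structure}.

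For the last claim, fix the extensive form of $G$. The form of the extension in Theorem~\ref{robust} depends only on the tree of $G^0$ and on the number of reports. So only countably many forms arise. By Fubini's theorem, almost all payoffs of $G$ have the property that, for each of these forms, the exceptional payoffs at novel terminal nodes form a null set. By Proposition~\ref{generic} we may also assume that all covertly stable outcomes of $G$ are regular. For each such outcome, the open set of payoffs in Theorem~\ref{robust}(a) contains a point that is not exceptional. The previous argument applies to that extension.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bat} Battigalli, P. (1987). Comportamento razionale ed equilibrio nei giochi e nelle situazioni sociali. Thesis, Universit\`a Bocconi.
\bibitem{Bri} Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. \emph{Monthly Weather Review} 78, 1--3.
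\bibitem{FKL} Fudenberg, D., D. M. Kreps, and D. K. Levine (1988). On the robustness of equilibrium refinements. \emph{Journal of Economic Theory} 44, 354--380.
\bibitem{FL} Fudenberg, D. and D. K. Levine (1993). Self-confirming equilibrium. \emph{Econometrica} 61, 523--545.
\bibitem{GLP} Govindan, S., R. Laraki, and L. Pahl (2023). On sustainable equilibria. \emph{Journal of Economic Theory} 213. arXiv:2005.14094.
\bibitem{GW} Govindan, S. and R. Wilson (2005). Essential equilibria. \emph{Proceedings of the National Academy of Sciences} 102, 15706--15711.
\bibitem{GP} Guillemin, V. and A. Pollack (1974). \emph{Differential Topology}. Prentice-Hall.
\bibitem{Har} Harsanyi, J. C. (1973). Oddness of the number of equilibrium points: A new proof. \emph{International Journal of Game Theory} 2, 235--250.
\bibitem{HMS} Heifetz, A., M. Meier, and B. C. Schipper (2013). Dynamic unawareness and rationalizable behavior. \emph{Games and Economic Behavior} 81, 50--68.
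\bibitem{Hof} Hofbauer, J. (2003). Some thoughts on sustainable/learnable equilibria. Manuscript.
\bibitem{Kuh} Kuhn, H. W. (1953). Extensive games and the problem of information. In \emph{Contributions to the Theory of Games II}, Princeton University Press, 193--216.
\bibitem{Leh} Lehrer, E. (1990). Nash equilibria of $n$-player repeated games with semi-standard information. \emph{International Journal of Game Theory} 19, 191--217.
\bibitem{Mye} Myerson, R. B. (1996). Sustainable equilibria in culturally familiar games. In \emph{Understanding Strategic Interaction: Essays in Honor of Reinhard Selten}, Springer.
\bibitem{Nor} Norde, H. (1999). Bimatrix games have quasi-strict equilibria. \emph{Mathematical Programming} 85, 35--49.
\bibitem{NPRV} Norde, H., J. Potters, H. Reijnierse, and D. Vermeulen (1996). Equilibrium selection and consistency. \emph{Games and Economic Behavior} 12, 219--225.
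\bibitem{PP} Pahl, L. and C. Pimienta (2025). Robust equilibria in generic extensive-form games. arXiv:2412.18449.
\bibitem{PT} Peleg, B. and S. Tijs (1996). The consistency principle for games in strategic form. \emph{International Journal of Game Theory} 25, 13--34.
\bibitem{S17} Schipper, B. C. (2017). Self-confirming games: Unawareness, discovery, and equilibrium. In \emph{Proceedings of TARK 2017}. arXiv:1707.08761.
\bibitem{S21} Schipper, B. C. (2021). Discovery and equilibrium in games with unawareness. \emph{Journal of Economic Theory} 198, 105365.
\bibitem{vSvS} von Schemde, A. and B. von Stengel (2008). Strategic characterization of the index of an equilibrium. In \emph{Algorithmic Game Theory (SAGT 2008)}, Springer, 242--254.
\bibitem{vS} von Stengel, B. (1996). Efficient computation of behavior strategies. \emph{Games and Economic Behavior} 14, 220--246.
\bibitem{WY} Weinstein, J. and M. Yildiz (2007). A structure theorem for rationalizability with application to robust predictions of refinements. \emph{Econometrica} 75, 365--400.
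\end{thebibliography}

\end{document}
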